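# Weisfeiler and Leman Go Laplacian: The Exact Counting Power of Spectral Pre-Colorings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian features are a standard way to lift message passing networks above the Weisfeiler-Leman (WL) test. We determine exactly which substructure counts they add. We introduce a basis of the graph motif parameters in which edges are weighted by the Laplacian. A parameter is determined by the Spectral WL test of Feldman et al. if and only if its expansion in this basis uses only graphs whose cycles each have at most one vertex of degree at least three. Replacing "one" by "two" gives the answer for Laplacian spectral invariant networks. Consequently, Spectral WL cannot count pentagons, and these networks cannot count hexagons. Adding heat kernel quantiles yields an infinite strict hierarchy, but never a new count. For the normalized Laplacian, and hence for random walk encodings, the tests count nothing that 1-WL does not already count.

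## 1 Introduction

Message Passing Graph Neural Networks (MPGNNs) distinguish no more graphs than the 1-WL test [18, 23]. The counting power of this test is known exactly: it determines the homomorphism counts of forests, and no others [8, 9]. In particular it cannot count the rings of a molecule.

A popular remedy is to supply spectral features. Feldman et al. [11] pre-color each node with the diagonal entry and a few row quantiles of the Laplacian heat kernel. Their *Spectral WL* test separates Decalin, which has two hexagons, from Bicyclopentyl, which has two pentagons. This proves a strict gain over 1-WL, but does not say how large the gain is.

For the *adjacency* matrix, Gai et al. [13] found the homomorphism counts determined by spectral invariant networks, and showed that these networks count cycles of length up to seven. Their analysis rests on the fact that powers of the adjacency matrix count walks. Powers of the Laplacian mix walks with the degrees met along them. Since an MPGNN knows all degrees, one might expect it to undo this mixing. We show that it cannot, and we determine exactly what remains.

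**Contributions.**

- We characterize the graphs distinguished, and all motif parameters counted, by three Laplacian tests. They use the heat kernel's diagonal, its sorted rows, and the whole matrix (Theorems 1 and 2).
- We list all cycle counts and connected homomorphism counts that these tests determine. Hexagons are beyond all three (Theorem 3).
- We show that each new quantile level in $(0,1)$ strictly strengthens Spectral WL, while no finite set of quantiles changes what it counts (Theorem 4).
- We prove that the normalized Laplacian adds no motif parameter to 1-WL. It cannot even approximate the number of triangles within a factor $o(\sqrt n)$. The adjacency, Laplacian and normalized tests are pairwise incomparable (Theorems 5 and 6).

## 2 Preliminaries

**Graphs and matrices.** Graphs are finite and simple. We write $A$ for the adjacency matrix, $d$ for the degree function, $D=\operatorname{diag}(d)$ and $L=D-A$. Let $N=D^{-1/2}AD^{-1/2}$, with zero rows at isolated nodes. It carries the same spectral information as the normalized Laplacian $I-N$. For $M\in\{A,L,N\}$, the *pair color* of nodes $x,y$ is
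$$\kappa(x,y)=\big(M^k(x,y)\big)_{k\ge0}.$$
It determines whether $x,y$ are equal or adjacent. Unless stated otherwise, $M=L$.

**Heat kernel.** Let $P_\lambda$ be the eigenprojections of $L$, so that $H_t=e^{-tL}=\sum_\lambda e^{-t\lambda}P_\lambda$. By Vandermonde's determinant, $\kappa(x,y)$ and the finitely supported function $\lambda\mapsto P_\lambda(x,y)$ determine each other.

The Lindemann–Weierstrass theorem says that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Hence, for any fixed algebraic $t>0$, the single number $H_t(x,y)$ determines $\kappa(x,y)$, and conversely. This use of the theorem follows [2].

**Three spectral tests.** A 1-WL iteration replaces a coloring $c$ by $x\mapsto\big(c(x),\{\!\{c(y):y\sim x\}\!\}\big)$.

- *Test 1 (diagonal)* is 1-WL pre-colored by $\kappa(x,x)$.
- *Test 2 (rows)* is 1-WL pre-colored by $\{\!\{\kappa(x,y):y\in V\}\!\}$.
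- *Test 3 (pairs)* starts from $\kappa(x,x)$ and iterates $x\mapsto\big(c(x),\{\!\{(\kappa(x,y),c(y)):y\in V\}\!\}\big)$.

We write $G\equiv_jG'$ if the color histograms of Test $j$ agree in every iteration. Each test is at least as strong as the preceding one. Test 3 is the eigenspace projection test of Zhang, Zhao and Maron [24], which bounds the spectral invariant architectures studied there. We denote its versions for $A$ and $N$ by $\equiv_3^A$ and $\equiv_3^N$.

**Spectral WL.** Fix a finite nonempty set $\mathcal T$ of positive algebraic times, such as the logarithmic grids of [11], and a finite set of levels $\Theta\subset[0,1]$. Spectral WL pre-colors $x$ by $H_t(x,x)$ and the $\theta$-quantiles of $(H_t(x,y))_{y\ne x}$, for all $t\in\mathcal T$ and $\theta\in\Theta$. The $\theta$-quantile of $m$ numbers is the $\max(1,\lceil\theta m\rceil)$-th smallest. With no quantiles this is Test 1. With the entire sorted row it would be Test 2.

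**Motif parameters.** Let $\hom(F,G)$ be the number of homomorphisms from $F$ to $G$. The functions $\hom(F,\cdot)$ are linearly independent, and multiplicative over the components of $F$ [16]. Their finite linear combinations are the *motif parameters* [7], which include all subgraph and induced subgraph counts. A test *counts* a parameter $p$ if $p(G)=p(G')$ whenever the test fails to distinguish $G$ from $G'$.

**Branch vertices and threads.** A *branch vertex* has degree at least three. In a connected graph with a branch vertex, the edges split into *threads*. These are the maximal paths whose inner vertices have degree two, where the two ends may coincide.

## 3 Expressive power of Laplacian pre-colorings

For a connected graph $F$ with at least three vertices, let $F^\circ$ be $F$ without its leaves, and let $\ell(v)$ be the number of leaves adjacent to $v$. For $F=K_1$ and $F=K_2$, let $F^\circ$ be a single vertex with $\ell=0$ and $\ell=1$, respectively. Define
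$$\operatorname{lap}(F,G)=\sum_{\varphi:V(F^\circ)\to V(G)}\ \prod_{uv\in E(F^\circ)}L(\varphi u,\varphi v)\prod_{v\in V(F^\circ)}d(\varphi v)^{\ell(v)},$$
and extend this multiplicatively to disconnected $F$. Thus leaf edges carry $A$ and all other edges carry $L$. For example, $\operatorname{lap}(C_k,G)=\operatorname{tr}L^k$.

We need three classes $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$.

- $\mathcal F_1$ consists of the graphs in which no cycle contains two branch vertices.
- $\mathcal F_3$ consists of the graphs in which no cycle contains three branch vertices.
- $\mathcal F_2$ consists of the graphs in $\mathcal F_3$ such that, whenever two branch vertices lie on a common cycle, all threads at one of them end at the other.

**Theorem 1.** *The functions $\operatorname{lap}(F,\cdot)$ form a basis of the motif parameters. For $j=1,2,3$, we have $G\equiv_jG'$ if and only if $\operatorname{lap}(F,G)=\operatorname{lap}(F,G')$ for all $F\in\mathcal F_j$.*

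Proof outline (details in Appendix A.1):

1. Substituting $L=D-A$ gives a triangular change of basis.
2. Polynomial interpolation expresses color histograms through the patterns in $\mathcal F_j$.

Theorem 1 does not yet limit what the tests count, because infinitely many parameters can jointly determine a parameter outside their span. Our main theorem rules this out.

**Theorem 2.** *Test $j$ counts a motif parameter if and only if that parameter is a linear combination of the functions $\operatorname{lap}(F,\cdot)$ with $F\in\mathcal F_j$.*

Proof outline (details in Appendices A.2 and A.3):

1. For $K\notin\mathcal F_j$, we build a pair of Cai–Fürer–Immerman graphs over $K$ and delete the nodes over its leaves.
2. We blow up every node and store the leaf information in the edges between its copies. These edges change the degrees, but do not affect the flow of heat between different blown-up nodes.
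3. The resulting graphs pass Test $j$. They differ on $\operatorname{lap}(K,\cdot)$, and on no other connected pattern of at most the same size in a suitable order.

Since the change of basis is explicit, Theorem 2 decides for any given motif parameter whether a test counts it. Two cases have short answers.

**Theorem 3.**

*(a) Tests 1 and 2 count the $k$-cycles of a graph if and only if $k\le4$. Test 3 counts them if and only if $k\le5$.*

*(b) Let $F$ be connected.*

- *Test 1 counts $\hom(F,\cdot)$ if and only if $F=C_4$, or every cycle of $F$ is a triangle with at most one branch vertex.*
- *Test 2 counts exactly one more such graph, the diamond $K_4-e$.*
- *Test 3 counts $\hom(F,\cdot)$ if and only if $F=C_5$, or $F\in\mathcal F_3$ has no cycle longer than four and no 4-cycle with two consecutive branch vertices.*

The proof is in Appendix A.4.

**Example 1.** Take the 24 nodes $(v,s,s',q)\in\mathbb Z_3\times\{\pm1\}^2\times\{0,1\}$. Join $(v,s,s',q)$ to $(v+1,t,t',r)$ when $s'=t$. Join $(v,s,s',0)$ to $(v,s,s',1)$ when $ss'=\tau_v$. The graphs for $\tau=(1,1,1)$ and $\tau=(1,1,-1)$ pass Test 3, but their numbers of hexagons differ by 16.

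## 4 Quantiles

Feldman et al. suggest refining their pre-coloring with more time samples and more quantiles. On the diagonal, one algebraic time already gives everything. Quantiles behave differently.

**Theorem 4.** *Fix $\mathcal T$ and $\Theta$.*

*(a) Spectral WL counts exactly the linear combinations of $\operatorname{lap}(F,\cdot)$ with $F\in\mathcal F_1$.*

*(b) Adding any level $\theta\in(0,1)\setminus\Theta$ makes Spectral WL strictly more expressive.*

Proof outline (details in Appendix A.5):

1. We pad a graph so that the informative entries of each sorted row occupy a short window.
2. For (a), we place the window away from all levels. For (b), we place it at $\theta$.

So no setting of Spectral WL counts pentagons or hexagons, although it separates Decalin from Bicyclopentyl.

## 5 The choice of matrix

For nodes of positive degree, $(D^{-1}A)^k(x,y)=N^k(x,y)\sqrt{d(y)/d(x)}$. Hence the normalized Test 3 bounds color refinement with random walk probabilities of all lengths, whether they are used as node features [10] or as pair features [17].

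**Theorem 5.** *The normalized Test 3 counts a motif parameter if and only if it is a linear combination of homomorphism counts of forests, that is, if and only if 1-WL counts it. Moreover, for every integer $R\ge2$ there are graphs $G\equiv_3^NG'$ on $6R(R+1)$ nodes with $2R^3+6R$ and $6R^2+2$ triangles.*

Proof outline (details in Appendix A.6):

1. If a node is replaced by $\mu$ copies, homomorphisms give it weight $\mu$, whereas normalized walks give it weight $\mu/d$.
2. We hide parity information in $\mu$ while keeping $\mu/d$ independent of it.

**Theorem 6.** *For each $M\in\{A,L,N\}$ there are two graphs that pass Test 3 for $M$ and are not even cospectral for either of the other two matrices.*

The proof is in Appendix A.7.

## 6 Related works

**Spectral invariants.** Fürer [12] introduced invariants built from rows of eigenprojections. Rattan and Seppelt [20] and Arvind et al. [1] located such invariants relative to the WL hierarchy. Zhang et al. [24] defined Test 3 for all three matrices and bounded it by subgraph GNNs. Germany et al. [14] compare heat kernel signatures through examples. Bao et al. [3] relate random walk encodings to weighted homomorphism counts.

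The closest work is that of Gai et al. [13]. Their *parallel trees* are the connected members of $\mathcal F_3$. Theorem 2 shows that this class also governs the Laplacian, but only after a change of basis. Theorems 3 and 5 show that their characterization by ordinary homomorphism counts fails for both Laplacians.

**Counting and WL.** Barceló et al. [4] characterize 1-WL pre-colored by rooted homomorphism counts. The motif parameters counted by $k$-WL are known [15, 19, 22]. Our sign graphs are those of Cai, Fürer and Immerman [5], in the form used by Roberson [21], and Lemma 2 is a Fourier version of his parity argument. The Laplacian decomposition in Lemma 3 is classical [6]. The new ingredients are the basis $\operatorname{lap}$, the two ways of hiding degree information, and the quantile padding.

## 7 Discussion

The three usual matrices give the same tests on regular graphs of a given degree, but very different tests in general. Test 3 counts cycles up to length seven with $A$ [13], up to length five with $L$, and none with $N$.

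Our results concern worst-case, graph-level counting in exact arithmetic. They do not cover encodings that depend on a choice of eigenvectors, or higher-order networks that update pair features. We leave open the counting power of tests that use several matrices together.

## A Proofs

### A.1 Theorem 1 proof

**Basis.** Expanding $L=D-A$ on each edge of $F^\circ$ gives
$$\operatorname{lap}(F,\cdot)=\sum_{S\subseteq E(F^\circ)}(-1)^{|E(F^\circ)\setminus S|}\hom(F_S,\cdot).\tag{1}$$
Here $F_S$ arises by contracting the edges of $S$, attaching one new leaf at the image of each, and merging parallel edges. A term is zero if an edge outside $S$ becomes a loop.

For $S\neq\emptyset$, the graph $(F_S)^\circ$ has fewer edges than $F^\circ$. So (1) is triangular with diagonal entries $\pm1$, and the functions $\operatorname{lap}(F,\cdot)$ form a basis. This change of basis preserves the span of the connected patterns.

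**An algebra of node features.** Let $\mathcal R_j$ be the smallest algebra of node functions that contains $1$ and $d$, is closed under $f\mapsto Lf$, and satisfies the following condition for all exponents $k,k_i\ge0$.

- For $j=1$, it contains $L^k(x,x)$.
- For $j=2$, it contains $\sum_y\prod_iL^{k_i}(x,y)$.
- For $j=3$, it is closed under $f\mapsto\sum_y f(y)\prod_iL^{k_i}(x,y)$.

Note that $Af=df-Lf$. By induction on its construction, every $f\in\mathcal R_j$ is a function of the color in some iteration of Test $j$.

Conversely, fix $G$ and $G'$. Only finitely many pair colors occur, so the indicator of each is a polynomial in finitely many entries $L^k(x,y)$. Likewise, the indicator of a multiset is a polynomial in its multiplicities. By induction on the iteration, the indicator of each node color agrees on both graphs with an element of $\mathcal R_j$. Hence $G\equiv_jG'$ if and only if the sums $\sum_xf(x)$ agree for all $f\in\mathcal R_j$.

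**From features to patterns.** A factor $L^0(x,y)$ forces $y=x$. We also have
$$L(x,y)^2=(D^2+D-L)(x,y),\qquad L(x,x)=d(x),\qquad L^2(x,x)=d(x)^2+d(x).$$
These identities remove loops and parallel edges. So $\mathcal R_j$ is spanned by simple rooted patterns with $L$ on the edges and powers of $d$ on the vertices. They are built by gluing at the root from:

- degree factors and cycles;
- edges that lead to another pattern;
- for $j\ge2$, bundles of internally disjoint paths with a common far end. This end carries nothing if $j=2$, and another pattern if $j=3$.

Now sum over the root. If some vertex has one incident edge and no degree factor, the sum vanishes because $L\mathbf 1=0$. Otherwise, turning the degree factors into leaves identifies the sum as $\operatorname{lap}(F,\cdot)$. Every cycle of $F$ is a glued cycle or lies in one bundle, so $F\in\mathcal F_j$.

**From patterns to features.** Let $F\in\mathcal F_j$ be connected. Paths and cycles clearly arise as above. Otherwise, call two distinct branch vertices linked if a thread joins them. Since $F\in\mathcal F_3$, the links form a tree.

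If $j=1$, each link is a single thread. If $j=2$, each link with several threads has an end with no other threads, and we root the tree so that these ends are children. A closed thread contributes $L^k(x,x)$, a thread ending in a leaf contributes $L^kd$, and a link contributes a path or a bundle. Working towards the root gives $f\in\mathcal R_j$ with $\sum_xf(x)=\operatorname{lap}(F,\cdot)$. Disconnected $F$ follow by multiplicativity. ∎

### A.2 Sign graphs

Let $K\notin\mathcal F_1$ be connected, and let $E(v)$ be the set of its edges at $v$. Let $\tau:V(K)\to\{\pm1\}$ equal $1$ outside the branch vertices. The *class* of $v$ is
$$X_v=\Big\{x\in\{\pm1\}^{E(v)}:\prod_ex_e=\tau_v\Big\}.$$
Its size does not depend on $\tau$. For $T\subseteq E(v)$,
$$\frac1{|X_v|}\sum_{x\in X_v}\prod_{e\in T}x_e=\begin{cases}1&T=\emptyset,\\ \tau_v&T=E(v),\\0&\text{otherwise.}\end{cases}\tag{2}$$

The *sign graph* has the disjoint union of the classes as its node set. Nodes $x\in X_u$ and $y\in X_v$ are adjacent if $uv\in E(K)$ and $x_{uv}=y_{uv}$. The *leafless* sign graph omits the classes of the leaves of $K$. In both versions, the *tag* of $x\in X_v$ consists of $v$ and the signs of $x$ on leaf edges.

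Write $S^+$ for the graph with $\tau\equiv1$, and $S^w$ for the graph with $\tau=-1$ exactly at $w$. Write $A_S$ for the adjacency matrix of a sign graph.

**Lemma 1.** *Let $K\notin\mathcal F_j$, and use the leafless version if $j=2$. Let $M=\Delta+A_SW$, where $\Delta$ and $W$ are diagonal and constant on classes, with values independent of $\tau$. Run Test $j$ with the pair colors of $M$, adding the tags to the initial colors. Then, for some branch vertex $w$, it does not distinguish $S^+$ from $S^w$.*

*Proof.* **Pair colors.** Let $\mathbf 1_v$ be the indicator vector of $X_v$. Let $\sigma_{v,e}$ equal $x_e$ on $X_v$ and zero elsewhere. Give $\mathbf 1_v$ type $0$, and let the type of $\sigma_{v,e}$ be the thread containing $e$. In the version with leaves, all threads that end in a leaf count as type $0$.

By (2), the inner products of these vectors are independent of $\tau$, and vanish between different types. Summing over ordered pairs of adjacent classes,
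$$A_S=\tfrac12\sum_{(u,v)}\big(\mathbf 1_u\mathbf 1_v^\top+\sigma_{u,uv}\sigma_{v,uv}^\top\big).$$
So every power of $M$ is a combination, with coefficients independent of $\tau$, of class projections and matrices $ab^\top$ with $a,b$ of equal type.

For a branch vertex $w$ and $e\in E(w)$, let $\beta_e:S^+\to S^w$ be the bijection that flips the sign of $e$ on $X_w$ and fixes all other nodes. The previous paragraph gives:

(∗) If $x\in X_v$ with $v\ne w$, then $\kappa(x,x)$ is the same in both graphs. If the thread of $e$ avoids $v$ and is not of type $0$, then $\kappa(x,y)$ in $S^+$ equals $\kappa(x,\beta_ey)$ in $S^w$, for all $y$.

**Induction.** Choose a cycle $Z$ witnessing $K\notin\mathcal F_j$. For $j=2$ we may assume $K\in\mathcal F_3$, since otherwise the case $j=3$ applies. Then $Z$ has exactly two branch vertices, and each has a thread that avoids the other.

We claim that in each iteration, for every branch vertex $w$ of $Z$, all nodes outside $X_w$ have the same color in $S^+$ and $S^w$.

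First we derive a consequence. Let $e$ be an edge of $Z$ at $w$. Its thread leads to another branch vertex $w'$ of $Z$. Flipping all signs along this thread is an isomorphism $S^{w'}\to S^w$ that preserves tags and acts on $X_w$ as $\beta_e$ does. So the claim for $w$ and $w'$ implies that $\beta_e$ preserves all colors in that iteration. In particular, the histograms agree.

For $j=1,3$, the claim holds initially by (∗). For $j=2$ and $x\in X_v$, we need a thread at $w$ that avoids $v$. If $v$ is the other branch vertex of $Z$, it exists by the choice of $Z$. Otherwise one of the two threads of $Z$ works. By (∗), the row multisets of $x$ agree.

For the step, let $x\in X_v$ with $v\ne w$. If $j\le2$, choose an edge $e\ne vw$ of $Z$ at $w$. Then $\beta_e$ preserves colors and adjacency to $x$. If $j=3$, the two threads of $Z$ at $w$ share only $w$, so one of them avoids $v$. For its first edge $e$, the map $\beta_e$ preserves colors and pair colors with $x$. In both cases the next color of $x$ agrees. ∎

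From now on, write $S^-=S^w$.

Consider variables $x^1,\dots,x^p$, where $x^a$ ranges over $X_{v_a}$ and $v_a\in V(K^\circ)$. A *monomial* is a product of factors of two kinds:

- $x^a_ex^b_e$, where $e=v_av_b$ is an edge of $K^\circ$;
- $x^a_e$, where $e$ is a leaf edge at $v_a$.

Such a factor *uses* $e$. A variable is *full* if each of its signs occurs an odd number of times, and *empty* if each occurs an even number of times. A monomial is *odd* if every variable is full or empty, and every class of $K^\circ$ has an odd number of full variables. An odd monomial uses every edge of $K$.

**Lemma 2.** *The sum of an odd monomial over its variables is positive in $S^+$ and has the opposite value in $S^-$. Every other monomial has the same sum in both.*

*Proof.* By (2), the sum vanishes unless every variable is full or empty. In that case it equals $\prod_a|X_{v_a}|\prod_v\tau_v^{n_v}$, where $n_v$ counts the full variables in class $v$. For an edge $uv$ of $K^\circ$, both $n_u$ and $n_v$ have the parity of the number of factors using $uv$. Since $K^\circ$ is connected, all $n_v$ have the same parity. ∎

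For a tagged graph $G$, choose for each tag a graph on $\{1,\dots,m\}$, and let $B_x$ be the graph chosen for the tag of $x$. The *blow-up* replaces each node $x$ by $B_x$, and each edge by a complete bipartite graph.

**Lemma 3.** *If the Laplacian Test $j$, with tags added to the initial colors, does not distinguish two graphs, then their untagged blow-ups are $\equiv_j$-equivalent.*

*Proof.* On vectors constant on each $B_x$, the Laplacian of the blow-up acts as $mL_G$. On vectors supported on $B_x$ with sum zero, it acts as $md(x)I+L_{B_x}$. With $J$ the all-ones matrix, this gives
$$L^k\big((x,q),(y,r)\big)=m^{k-1}L_G^k(x,y)+[x=y]\Big(\big(md(x)I+L_{B_x}\big)^k\big(I-J/m\big)\Big)(q,r).$$
So the pair color depends only on $\kappa(x,y)$, on $q,r$, and on the tag of $x$. By induction, the color of $(x,q)$ in any iteration is a function of $q$ and the color of $x$ in that iteration. ∎

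### A.3 Theorem 2 proof

Sufficiency follows from Theorem 1. For necessity we construct a test pair for each connected $K\notin\mathcal F_j$.

**The test pair.** In the leafless sign graph, each node is adjacent to exactly half of each neighboring class. Its degree is therefore constant on classes and independent of $\tau$. Lemma 1 thus applies to its Laplacian.

Number the leaf edges at each vertex of $K$ as $1,2,\dots$, and let $Q=\{0,1\}^{\max\ell}$. Define $B_x$ on $Q$ as follows. For each leaf edge $e$ with $x_e=1$, join all pairs that differ exactly in the coordinate of $e$. Let $G_K^\pm$ be the blow-ups of $S^\pm$. By Lemmas 1 and 3,
$$G_K^+\equiv_jG_K^-.$$

Adjacency between neighboring classes is $\frac12(1+x_ey_e)$. Adjacency within one class requires $x=y$, and is then zero or $\frac12(1+x_e)$ for a leaf edge $e$. The degree is a class constant plus $\sum_e\frac12(1+x_e)$, summed over the leaf edges at that class.

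To evaluate $\hom(F,\cdot)$ or $\operatorname{lap}(F,\cdot)$, first fix the class and the $Q$-coordinate of every pattern vertex. Pattern edges within one class force equal $x$. Each connected component of such edges therefore gives one variable. Expanding the product yields monomials with coefficients independent of $\tau$, and each edge of $F$ supplies at most one factor.

For $\hom$, all coefficients are nonnegative. So Lemma 2 gives
$$\hom(F,G_K^+)\ge\hom(F,G_K^-)\quad\text{for every }F.\tag{3}$$

**Claim.** *Let $F$ be connected. Suppose it has fewer edges than $K$, or equally many edges and at least as many leaves. Then $\operatorname{lap}(F,G_K^+)\ne\operatorname{lap}(F,G_K^-)$ if and only if $F\cong K$.*

Suppose an odd monomial occurs. It uses every edge of $K$. Hence $|E(F)|=|E(K)|$, every edge of $F$ supplies a factor, and each edge of $K$ is used exactly once.

A leaf of $F$ is a degree factor, so it can only use a leaf edge of $K$. The numbers of leaves are therefore equal, and the edges of $F^\circ$ use the edges of $K^\circ$ bijectively. In particular, each vertex of $F^\circ$ is its own variable.

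Each variable carries a sign and no sign is repeated, so every variable is full. There is exactly one in each class, because each edge is used once. The class map is thus an isomorphism $F^\circ\to K^\circ$ preserving $\ell$, and $F\cong K$.

For $F=K$, the identity map gives odd monomials. All odd monomials have coefficient $(-1)^{|E(K^\circ)|}2^{-|E(K)|}$, so they do not cancel. This proves the claim.

**Arbitrary parameters.** By Theorem 1 and multiplicativity, the functions $\operatorname{lap}(F,\cdot)$ with $F$ connected are algebraically independent and generate all motif parameters. Write a counted parameter as $P(y_1,\dots,y_r)$, where $y_i=\operatorname{lap}(F_i,\cdot)$ for distinct connected $F_i$, and every variable occurs in the polynomial $P$.

Suppose some $F_i$ lies outside $\mathcal F_j$. Among these, choose one with the most edges and, subject to that, the fewest leaves. Call it $K=F_1$. By the claim and Theorem 1, the graphs $G_K^\pm$ differ in $y_1$ by some $\delta\neq0$, and agree in all other $y_i$.

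For every graph $G$, the disjoint unions $G\sqcup G_K^+$ and $G\sqcup G_K^-$ are equivalent, since pair colors between the two parts vanish. Each $y_i$ is additive over disjoint unions. Algebraic independence now gives the polynomial identity
$$P(y_1+\delta,y_2,\dots,y_r)=P(y_1,\dots,y_r).$$
So $y_1$ does not occur in $P$, a contradiction. ∎

The same choice of $K$ shows:

(∗∗) A linear combination of connected patterns is counted by Test $j$ if it agrees on $G_K^\pm$ for all connected $K\notin\mathcal F_j$.

### A.4 Theorem 3 proof

**Sufficiency in (b).** Test 1 determines the number of triangles at each node, because
$$A^3(x,x)=d(x)^3+2d(x)^2+(Ad)(x)-L^3(x,x).$$
It therefore counts homomorphisms from trees with triangles glued at single vertices. It also counts $\operatorname{tr}A^4=\operatorname{tr}(D-L)^4$, whose terms are $\operatorname{tr}(D^aL^b)$ and $\operatorname{tr}(DLDL)=\sum_xd(x)^4+d^\top Ad$.

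Test 2 determines
$$\sum_x\sum_{y\sim x}\big(L^2(x,y)+d(x)\big)^2=\hom(K_4-e,\cdot)-2\sum_yd(y)A^3(y,y)+\sum_yd(y)^3,$$
so it counts the diamond.

In Test 3, the entries $A(x,y)$ and $A^2(x,y)$ are functions of $\kappa(x,y)$ and the two degrees. In the listed graphs other than $C_5$, closed threads have length at most four and parallel threads have length at most two. So their homomorphisms can be counted along the tree of links from A.1. Finally, every term of $\operatorname{tr}(D-L)^5$ has the form $\operatorname{tr}(D^aL^bD^cL^e)$, which Test 3 determines.

**A closure property.** Let $\mathcal H_j$ be the set of connected $F$ for which Test $j$ counts $\hom(F,\cdot)$. By (1), $\operatorname{lap}(F,\cdot)$ occurs in the expansion of $\hom(F,\cdot)$. Hence $\mathcal H_j\subseteq\mathcal F_j$.

For an edge $e$ of $F$, form $F_e$ by contracting $e$, merging parallel edges and attaching a leaf to the merged vertex. We show that $F\in\mathcal H_j$ implies $F_e\in\mathcal H_j$.

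Let $G\equiv_jG'$ and $\lambda\in\{0,\dots,|V(F)|\}$. Blow up each node $x$ into disjoint copies of $K_{r,r}$ with $r=\lambda d(x)$, or into an edgeless graph if $r=0$. Use one sufficiently divisible size $m$ throughout. The blow-ups are equivalent by Lemma 3.

A connected graph on $p$ vertices has $mr^{p-1}$ homomorphisms to $B_x$ if it is bipartite, and none otherwise. Classify the homomorphisms from $F$ to the blow-up by the edges they send inside some $B_x$. Their number is then a polynomial in $\lambda$ of degree less than $|V(F)|$, with linear coefficient
$$m^{|V(F)|-1}\sum_e\hom(F_e,G).$$
So this sum is counted. By (3), each summand agrees on every test pair, and (∗∗) gives $F_e\in\mathcal H_j$.

**Necessity for Test 3.** Let $F\in\mathcal H_3$, $F\neq C_5$, and let $Z$ be a cycle of $F$. In each case below, the operations $F\mapsto F_e$ produce a cycle with three branch vertices, a contradiction.

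- If $|Z|\ge6$, contract three disjoint edges of $Z$.
- If $|Z|=5$ and some $a\in Z$ has a neighbor outside $Z$, contract two disjoint edges of $Z-a$.
- If $|Z|=5$ otherwise, then $F$ is $Z$ with exactly one chord, because $F\in\mathcal F_3$. Contract the edge disjoint from the chord.
- If $|Z|=4$ and two consecutive vertices are branch vertices, contract the edge joining the other two.

**Necessity for Tests 1 and 2.** Let $F\in\mathcal H_2\subseteq\mathcal H_3$. Two contractions turn $C_5$ into a triangle with leaves at two vertices, which is outside $\mathcal F_2$. So all cycles of $F$ have length at most four.

Suppose $F$ has a 4-cycle $abcd$. We may assume that $b,d$ have degree two. If some edge at $a$ lies on no $a$–$c$ path of length at most two, then $F_{bc}\notin\mathcal F_2$. Indeed, the merged vertex has a leaf, and the thread starting with that edge cannot reach it without creating a longer cycle in $F$. The same holds at $c$.

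Thus $F$ consists of $a$–$c$ paths of length two, and possibly the edge $ac$. If there are at least three such paths, then $F_{ab}$ falls under the case just excluded. So $F$ is $C_4$ or the diamond.

If all cycles of $F$ are triangles, none has two branch vertices. Otherwise the definition of $\mathcal F_2$ would give three parallel threads, and hence a longer cycle. Finally, the diamond is not in $\mathcal F_1$. This proves (b).

**Part (a).** By Möbius inversion, $2k$ times the number of $k$-cycles equals $\hom(C_k,\cdot)$ plus a combination of $\hom(F,\cdot)$ over the proper loopless quotients $F$ of $C_k$. These are connected, with at most $k$ edges and fewer than $k$ vertices. For $k\le5$ they are paths, a triangle, or a triangle with a leaf. So (b) gives the positive statements.

For the negative ones, take $i=2$ if $j\le2$ and $k\ge5$, and take $i=3$ if $j=3$ and $k\ge6$. Let $K\notin\mathcal F_j$ be $C_{k-i}$ with one leaf at each of $i$ distinct vertices. It has $k$ edges.

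Suppose a connected $F$ with at most $k$ edges yields an odd monomial in $\hom(F,G_K^\pm)$. Then each edge of $K$ is used once, and there is exactly one variable per class. That variable comes from two adjacent vertices of $F$ if the class has a leaf edge, and from one vertex otherwise. Thus $F$ has $k$ vertices, so no proper quotient contributes.

The cycle $C_k$ does contribute: go around $K^\circ$, taking one step inside $B_x$ at each class with a leaf edge. Hence the numbers of $k$-cycles differ. ∎

Example 1 is the case $k=6$, $i=3$. There are $12\cdot2^3$ odd monomials, each with coefficient $2^{-6}$ and sum $\pm4^3$. The homomorphism counts differ by $192$, so the hexagon counts differ by $16$.

### A.5 Theorem 4 proof

**Padding.** Let $G$ have $n$ nodes. Add $a+k$ pairwise nonadjacent nodes joined to all of $G$, attach a leaf to each of $k$ of them, and add $z$ isolated nodes. Call the result $G(a,k,z)$.

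On vectors supported on $G$ with sum zero, the new Laplacian acts as $L_G+(a+k)I$. On the orthogonal complement, its action depends on $G$ only through $n$. So for $x,y\in G$,
$$H_t(x,y)=g(t)+e^{-(a+k)t}\big(H_t^G(x,y)-1/n\big),\tag{4}$$
where $g$ and all other entries of $H_t$ are independent of the edges of $G$.

In the row of any $x\in G$, let $h,\gamma,\delta$ be the entries at the $a$ added nodes, the $k$ added nodes and their leaves. The heat equation gives
$$h'=n(g-h),\quad g'=a(h-g)+k(\gamma-g),\quad\gamma'=n(g-\gamma)+\delta-\gamma,\quad\delta'=\gamma-\delta,$$
with $g(0)=1/n$ and all other initial values zero. Put $\rho=n+a+k$ and
$$\pi(s)=s^2+(n+2)s+n=(s+\alpha_1)(s+\alpha_2),\qquad0<\alpha_1<\alpha_2.$$
Solving the system, the Laplace transform of $h-g$ is
$$-\frac{\pi(s)}{n\big((s+\rho)\pi(s)+kn\big)}.$$

Fix $n,k\ge1$ and let $a\to\infty$. Two poles tend to $-\alpha_1$ and $-\alpha_2$. At these poles $\pi(s)=-kn/(s+\rho)$, so their residues are asymptotic to $k/(\rho^2\pi'(-\alpha_i))$. The third pole is $-\rho+O(1)$ and has bounded residue. Hence, for every $t>0$,
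$$\rho^2\big(h(t)-g(t)\big)\longrightarrow k\,\frac{e^{-\alpha_1t}-e^{-\alpha_2t}}{\alpha_2-\alpha_1}>0.$$
The last term in (4) is exponentially small in $a$. So for large $a$ and all $t\in\mathcal T$, the entries (4) lie strictly between $0$ and $h(t)$.

Sort the off-diagonal entries in the row of $x\in G$. The first $z$ are zero. The last $a$ are independent of $x$ and of the edges of $G$. Call the remaining positions $z+1,\dots,z+n-1+2k$ the *window*.

Suppose $G\equiv_1G'$ and no level of $\Theta$ selects a position in the window. Then Spectral WL does not distinguish the padded graphs. Indeed, by (4), the initial color of an old node is a function of its initial color in Test 1. The added nodes have equal initial colors in both graphs, and each is adjacent to all old nodes or to none. Induction on the iterations then gives equal histograms.

**Part (a).** Spectral WL is at least as strong as Test 1. Suppose Test 1 does not count $p$, and take $G\equiv_1G'$ with $p(G)\ne p(G')$. The difference
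$$p(G(a,k,z))-p(G'(a,k,z))$$
is a polynomial in $a,k,z$ that is nonzero at the origin. Choose $k,z\ge1$ for which it is a nonzero polynomial in $a$. For large $a$ it does not vanish, every positive level lies above the window, and level $0$ lies below it. So Spectral WL does not count $p$. Theorem 2 completes the proof.

**Part (b).** Let $G\equiv_1G'$ be the test pair of the diamond. These graphs differ in
$$\operatorname{lap}(K_4-e,\cdot)=\sum_{x,y}L(x,y)\,L^2(x,y)^2,$$
while the diagonal terms of this sum agree. So their multisets of off-diagonal pair colors differ. For $t\in\mathcal T$, the same holds for the off-diagonal entries of $H_t$.

Take $k=1$ and $a$ large. By (4), there is an $i\le n+1$, independent of $z$, such that the multisets of $(z+i)$-th smallest row entries of the old nodes differ.

Let $n'=z+n+a+1$ be the length of a row. The integer $\lceil\theta n'\rceil-z-i$ is positive at $z=0$, decreases in steps of at most one, and tends to $-\infty$. Choose $z\geq1$ where it vanishes. Then level $\theta$ distinguishes the padded graphs.

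The window lies within $O(1)$ of $\theta n'$. So for large $a$, all levels of $\Theta$ miss it, and they do not distinguish the padded graphs. ∎

### A.6 Theorem 5 proof

The normalized Test 3 is at least as strong as 1-WL, so it counts homomorphisms from forests.

**The test pair.** Let $F$ be connected and contain a cycle. Form $K$ by attaching one more leaf at every vertex of $F^\circ$. All vertices of $K^\circ=F^\circ$ are now branch vertices, so $K\notin\mathcal F_3$. Use the sign graphs with leaves. For $x\in X_v$ with $v\in V(K^\circ)$, put
$$\mu(x)=1+(R-1)\sum_{e\text{ a leaf edge at }v}\tfrac12(1+x_e).$$
By (2), the neighbors of $x$ in the classes of $K^\circ$ have a total weight $c_v>0$ independent of $x$ and $\tau$. Give weight $(R-1)c_v$ to the single node in the class of each leaf at $v$. Replace every node $x$ by $\mu(x)$ pairwise nonadjacent copies, and call the resulting graphs $G^\pm$.

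**Equivalence.** A copy of $x\in X_v$, with $v\in V(K^\circ)$, has degree $d(x)=c_v\mu(x)$. By (2), the degrees in the leaf classes are independent of $\tau$. So $W=\operatorname{diag}(\mu/d)$ is constant on classes and independent of $\tau$.

For $k\ge1$, the entry of $N^k$ between copies of $x$ and $y$ is
$$(A_SW)^k(x,y)\cdot\frac{\sqrt{d(y)/d(x)}}{\mu(y)}.$$
Both $\mu$ and $d$ are functions of the tag. By induction, the color of a copy of $x$ is a function of the color of $x$ in the tagged Test 3 for $A_SW$. Lemma 1 gives $G^+\equiv_3^NG^-$.

**Separation.** Let $F'$ be connected with $|E(F')|\le|E(F)|$. Then $\hom(F',G^\pm)$ counts homomorphisms to $S^\pm$ with weight $\mu$ at each vertex. Fix the classes and expand, noting that the node in a leaf class has sign $1$. We obtain monomials with nonnegative coefficients. Each edge supplies at most one factor, and each vertex weight supplies at most one leaf sign.

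In an odd monomial, every edge of $F^\circ$ is used by an edge of $F'$. A full variable in class $v$ also needs $\ell_F(v)+1$ different leaf signs. At most one comes from its weight, so it has edges to at least $\ell_F(v)$ different leaf classes.

This accounts for $|E(F)|$ distinct edges, hence for all edges of $F'$. There is then one full variable per class. These variables span a copy of $F^\circ$, and the remaining edges attach the leaves of $F$. So $F'\cong F$.

Conversely, $F$ has an odd monomial, in which the weights supply the signs of the new leaves. Thus $\hom(F',\cdot)$ differs on $G^\pm$ exactly when $F'\cong F$.

Now write a counted parameter as a polynomial in connected homomorphism counts. If a pattern with a cycle occurs, choose such an $F$ with the most edges. The graphs $G^\pm$ agree on all trees and on the other patterns that occur, but differ on $F$. The disjoint union argument of A.3 gives a contradiction.

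**Triangles.** For $F=C_3$, each of the three classes has weight $2(R+1)$, and $c_v=2(R+1)$. So there are $6(R+1)+6(R^2-1)=6R(R+1)$ nodes.

A triangle of the sign graph is a choice of signs on the three edges of $F$. Every triple of leaf signs with product $\prod_v\tau_v$ arises twice. Hence $G^+$ has $2(R^3+3R)$ triangles, and $G^-$ has $2(3R^2+1)$. ∎

### A.7 Theorem 6 proof

Let $K$ be the triangle with one leaf at each vertex.

**The case $M=N$.** Take the triangle pair of A.6. It differs in $\operatorname{tr}A^3$. The degree sequences agree, so it also differs in $\operatorname{tr}L^3=\sum_x\big(d(x)^3+3d(x)^2\big)-\operatorname{tr}A^3$.

**The case $M=L$.** Take $G_K^\pm$. By A.4, it differs in $\operatorname{tr}A^6$. In each class, $1/d=\alpha+\beta x_e$, where $e$ is the leaf edge and $\beta\ne0$. Expand $\operatorname{tr}N^3=\operatorname{tr}(D^{-1}A)^3$. Its odd monomials come from triangles through all three classes, and each has coefficient $\beta^3/8$. So $\operatorname{tr}N^3$ differs.

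**The case $M=A$.** Take the sign graphs $S^\pm$ with leaves. They are equivalent by Lemma 1. As in the previous case, they differ in $\operatorname{tr}(D^{-1}A)^3$, and also in $\operatorname{tr}(DA)^3$. Finally, $\operatorname{tr}L^6$ equals $-2\operatorname{tr}(DA)^3$ plus terms of the form $\pm\operatorname{tr}(D^aA^bD^cA^e)$. The adjacency Test 3 determines all the latter, so $\operatorname{tr}L^6$ differs. ∎
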